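# On the Complexity of Multistart Regularization for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ initial points of a problem with $r$ objectives, we ask how many evaluations are needed to dominate each of them by an approximately stationary point. Multistart $p$-order regularization methods are analyzed under Hölder conditions of order $p+\beta>1$, assuming bounded attainable decrease and solvable subproblems. For unconstrained problems of unrestricted dimension with $p+\beta\ge2$, lower bounds are proved for all algorithms. If the trade-offs between the initial objective vectors are bounded, the bounds match: the deterministic complexity is given by a minimum spanning tree of these vectors and the randomized complexity by a packing of them. The two can differ by a factor of order $\log N$. For arbitrary trade-offs, the bounds match if $r=2$ and are within a factor $O(r\log N)$ in general.

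## 1 Introduction

In multiobjective optimization (MO) several functions are minimized simultaneously, and the user expects a list of alternatives. Descent methods, which go back to Fliege and Svaiter [7], decrease all the functions at each iteration and deliver one alternative per run. Calderón, Diniz-Ehrhardt, and Martínez [2] showed that one run of $p$-order regularization reaches precision $\varepsilon$ with $O(\varepsilon^{-(p+\beta)/(p+\beta-1)})$ evaluations when the $p$-th derivatives are Hölder continuous with exponent $\beta$. In their conclusions they point out that a variety of alternatives has to come from a variety of initial points.

The problem in this paper is the cost of that variety. For each of $N$ initial points we want an $\varepsilon$-stationary point that is at least as good in every objective, which is what $N$ separate descent runs guarantee. With one objective, a run from the best initial point is enough. With several, the initial points are generally incomparable. However, each iteration of [2] decreases all the objectives by a common amount, so a long run also dominates other initial points and makes their runs unnecessary.

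Let $Y$ be the set of initial objective vectors, assumed mutually incomparable, and let $\Delta$ bound the simultaneous decrease attainable from each of them. Write the cost of one run as $O(1+u\Delta)$, where $u$ is the number defined in (2). We associate with $Y$ a spanning tree length $T$, a packing value $P$, and a largest trade-off ratio $\kappa$. For unconstrained problems of unrestricted dimension with $p+\beta\ge2$, we prove the following.

- For every $Y$ with $\kappa$ bounded, the optimal number of evaluations is $\Theta(N+uT)$ for deterministic algorithms and $\Theta(N+uP)$ for randomized ones. With three objectives, $T/P$ can be of order $\log N$.
- For arbitrary $Y$, both complexities are $\Theta(N+uP)$ if $r=2$, and are within a factor $O(r\log N)$ of $N+uP$ for every $r$.
- If $r-1$ objectives can fall by at most $R$ below their largest initial values, the worst case over $Y$ is $\Theta(N+uRN^{(r-2)/(r-1)})$. Thus, with two objectives, all the initial points together cost the order of one worst-case run, plus $O(N)$.

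The upper bounds hold for all $p+\beta>1$, and also with constraints, provided that the subproblems can be solved. We do not prove lower bounds for $p+\beta<2$.

High-order regularization for scalar problems comes from [1], and its Hölder analysis from [4]. The scalar lower bound of Carmon, Duchi, Hinder, and Sidford [3] was carried over to first-order methods for one MO solution in [15]. Discarding dominated points is standard in methods that update a list [5, 6, 9], and clustering has long been used to avoid runs in scalar multistart [13]. The closest complexity result seems to be that of Cristofari, De Santis, Lucidi, and Liuzzi [5]. For $\beta=1$ they obtain a stationary list with $O(|X|\varepsilon^{-r(p+1)/p})$ evaluations, where $|X|$ is the largest list size. Their method also adds points to the list, which we do not attempt. We know of no earlier bounds for this task in terms of the geometry of $Y$.

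**Notation**

$\|\cdot\|$ denotes the Euclidean norm and the tensor norms that it induces. $\|\cdot\|_\infty$ is the maximum norm.

$\mathbf 1$ is the vector of ones. Inequalities and minima of vectors are componentwise.

## 2 Main results

Let $F=(f_1,\dots,f_r)$, with $r\ge2$, and let $F$, $h_E$, $h_I$ be continuously differentiable on $\mathbb R^n$. We consider the problem

$$\text{Minimize } F(x)\ \text{ subject to } h_E(x)=0,\ h_I(x)\le0. \tag{1}$$

Fix an integer $p\ge1$, $\beta\in[0,1]$, $L,\varepsilon,\Delta>0$, and $\delta\ge0$, with $p+\beta>1$. Define

$$\nu=p+\beta-1,\qquad u=L^{1/\nu}\varepsilon^{-(\nu+1)/\nu}. \tag{2}$$

A feasible $x$ is *$\varepsilon$-stationary* if there exist $\gamma,\lambda,\mu$ such that

$$\gamma\ge0,\quad \sum_{i=1}^r\gamma_i=1,\quad \mu\ge0,\quad \|\min\{\mu,-h_I(x)\}\|\le\delta, \tag{3}$$

$$\Big\|\sum_{i=1}^r\gamma_i\nabla f_i(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\Big\|\le\varepsilon. \tag{4}$$

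An *evaluation* at $\bar x$ gives $F(\bar x)$, the gradients, and continuously differentiable models $M_i^{\bar x}$ with $M_i^{\bar x}(\bar x)=f_i(\bar x)$. As in [2], we assume that, for all feasible $\bar x,x$ and all $i$,

$$f_i(x)\le M_i^{\bar x}(x)+L\|x-\bar x\|^{\nu+1},\qquad \|\nabla f_i(x)-\nabla M_i^{\bar x}(x)\|\le L\|x-\bar x\|^{\nu}. \tag{5}$$

Taylor polynomials of order $p$ satisfy (5) if

$$\|\nabla^pf_i(x)-\nabla^pf_i(x')\|\le L\|x-x'\|^\beta\quad\text{for all } x\neq x' \text{ and all } i. \tag{6}$$

The feasible initial points $z^a$ are indexed by their values $a=F(z^a)$, which form a set $Y\subset\mathbb R^r$ with $N$ elements. We assume that $a\le b$ is false for distinct $a,b\in Y$, since otherwise $b$ could be dropped. We also assume that

$$F(x)<a-\Delta\mathbf 1\ \text{ is false for all feasible } x \text{ and all } a\in Y. \tag{7}$$

A point $x$ *covers* $a$ if it is $\varepsilon$-stationary and $F(x)\le a$. The task is to cover every $a\in Y$.

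For distinct $a,b\in Y$ and for $S\subseteq Y$, define

$$d(a,b)=\max_i(a_i-b_i)>0,\qquad d(a,S)=\min\big(\{\Delta\}\cup\{d(a,b): b\in S\setminus\{a\}\}\big).$$

Thus $d(a,b)$ is the least $s$ such that $a-s\mathbf 1\le b$. The three quantities of the introduction are:

- $P=\max_{S\subseteq Y}\sum_{a\in S}d(a,S)$;
- $T=\Delta$ plus the weight of a minimum spanning tree of $Y$, for the metric $\min\{\Delta,\|a-b\|_\infty\}$;
- $\kappa=\max_{a\ne b}\|a-b\|_\infty/d(a,b)$, with $\kappa=1$ if $N=1$.

For example, $\kappa\le r-1$ if $\sum_ia_i$ is constant on $Y$.

**Algorithm 2.1** (One run)

Let $x^0$ be feasible and $\sigma_{min}>0$. Set $k\leftarrow0$ and $\sigma\leftarrow\sigma_{min}$.

**Step 1.** With $\bar x=x^k$, find a feasible $x$ and multipliers that satisfy (3) and, writing $t=\|x-\bar x\|$,

$$M_i^{\bar x}(x)+\sigma t^{p+1}+\tfrac\varepsilon2t\le f_i(\bar x)\quad\text{for all } i, \tag{8}$$

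$$\Big\|\sum_{i=1}^r\gamma_i\nabla M_i^{\bar x}(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\Big\|\le\tfrac\varepsilon2+(p+2)\sigma t^p. \tag{9}$$

**Step 2.** Evaluate at $x$. If $F(x)\le F(x^k)$ and (4) holds, return $x$.

**Step 3.** If

$$F(x)\le F(x^k)-\frac\varepsilon4\Big(\frac{\varepsilon}{4(p+3)\sigma}\Big)^{1/p}\mathbf 1, \tag{10}$$

set $x^{k+1}=x$ and $k\leftarrow k+1$. Otherwise set $\sigma\leftarrow2\sigma$. Go to Step 1.

This is a variant of the method of [2]. The term $\frac\varepsilon2t$ allows us to require descent at the returned point, which the stopping rule of [2] does not test.

Conditions (3), (8), and (9) hold at any feasible global minimizer of $\max_i\{M_i^{\bar x}(x)-f_i(\bar x)\}+\sigma t^{p+1}+\frac\varepsilon2t$ at which the Mangasarian–Fromovitz qualification holds. For Taylor models this function is coercive, so Step 1 is always solvable in the unconstrained case. In general, we assume that Step 1 is solvable and is carried out by a deterministic rule.

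Define $\rho=(\varepsilon/(4L))^{1/\nu}$ and $\sigma_*=\varepsilon/(4\rho^p)$. We take $\sigma_{min}\le\sigma_*$ and write $\ell=\lceil\log_2(\sigma_*/\sigma_{min})\rceil$. If $L$ and $\beta$ are known, we may take $\ell=0$.

**Theorem 2.1** *Assume (5) and (7). Started at $z^a$, Algorithm 2.1 returns a point $x^a$ that covers $a$. Its depth*

$$s_a=\min_i\,(a_i-f_i(x^a))$$

*lies in $[0,\Delta]$, and the run employs at most $1+\ell+32\cdot4^{1/\nu}us_a$ evaluations besides the one at $z^a$.*

*Proof* Considering $t\le\rho$ and $t>\rho$ separately, and using $\nu\le p$, we get $Lt^\nu\le\varepsilon/4+\sigma_*t^p$ for all $t\ge0$.

Suppose that $\sigma\ge\sigma_*$. By (5) and (8), $F(x)\le F(x^k)-\frac\varepsilon4t\mathbf 1$. By (5) and (9), the left-hand side of (4) is at most $\frac34\varepsilon+(p+3)\sigma t^p$. Hence, either the run stops or $t^p>\varepsilon/(4(p+3)\sigma)$, and in the second case (10) holds.

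Therefore, $\sigma$ is doubled at most $\ell$ times and never exceeds $2\sigma_*$. Each accepted step then decreases all the objectives by at least

$$\frac{\varepsilon\rho}{4}(2p+6)^{-1/p}\ge\frac{\varepsilon\rho}{32}=\frac1{32\cdot4^{1/\nu}u}.$$

By (7) the run is finite and $s_a\le\Delta$. The decreases guaranteed by the accepted steps add up to at most $s_a$, which gives the bound. □

The point $x^a$ also covers every $b$ with $d(a,b)\le s_a$. Suppose that runs are executed only for some elements of $Y$, and let $W$ be the sum of their depths. By Theorem 2.1, the total number of evaluations is at most

$$(2+\ell)N+32\cdot4^{1/\nu}\,uW. \tag{11}$$

It remains to make $W$ small without knowing the depths in advance.

**Algorithm 2.2** (Deterministic multistart)

**Step 1.** Evaluate at the initial points and choose an order of $Y$.

**Step 2.** Examine the elements $a\in Y$ in this order. If no point returned so far covers $a$, execute Algorithm 2.1 from $z^a$.

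**Theorem 2.2** *Assume (5) and (7). Algorithm 2.2 covers $Y$ with at most (11) evaluations, where $W$ is bounded as follows.*

*(a) In the depth-first order of a minimum spanning tree, $W\le2T$.*

*(b) In order of increasing $\sum_ia_i$, $W\le(r-1)(1+\ln N)P$.*

*(c) If $r=2$, there is an order, determined by $Y$ and $\Delta$, for which $W\le2P$.*

*(d) Suppose that*

$$f_i(x)\ge\max_{a\in Y}a_i-R\quad\text{for all feasible } x \text{ and } i=1,\dots,r-1. \tag{12}$$

*Then, in order of increasing $a_r$, $W\le RN^{(r-2)/(r-1)}$.*

*Proof* If $a$ and $b$ are both executed, with $a$ first, then $x^a$ does not cover $b$. Therefore,

$$s_a<d(a,b). \tag{13}$$

(a) By (13), each depth except the last is at most $\min\{\Delta,\|a-b\|_\infty\}$, where $b$ is the next executed element. The executed elements form a subsequence of a walk that uses each edge of the tree at most twice, as in the classical tour construction [14]. The last depth is at most $\Delta$. So, $W\le2T$.

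(b) If $a$ precedes $b$, then $\sum_i(b_i-a_i)\ge0$, and so $d(a,b)\le(r-1)d(b,a)$. Let $S$ consist of the $j$ executed elements of largest depth, and let $s$ be the least of these depths. By (13), $d(a,S)\ge s/(r-1)$ for all $a\in S$. Thus $s\le(r-1)P/j$. Summing over $j$ gives the result.

(c) Sort $Y$ by increasing first coordinate, so that the second coordinate decreases. If $a$ comes before $b$, then $d(a,b)=a_2-b_2$ and $d(b,a)=b_1-a_1$. Split the list into blocks as follows: a block begins at the first unassigned element $a$ and contains all later $b$ with $\min\{d(a,b),d(b,a)\}\le\Delta$.

Process the blocks one after another. If $a$ and $b$ are the first and last elements of a block, traverse it forwards when $a_2-b_2\le\Delta$, and backwards otherwise. By (13), the depths in the block, except the last one, are bounded by a telescoping sum of value at most $\Delta$. Hence each block contributes at most $2\Delta$ to $W$. The first elements of distinct blocks differ by more than $\Delta$ in both coordinates, so $P$ is at least $\Delta$ times the number of blocks.

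(d) We use a volume argument, in the spirit of [5, 6]. To each executed $a$ associate the cube $\prod_{i<r}[a_i-s_a,a_i]$. By (12), all these cubes lie in a cube of side $R$. If $a$ is executed before $b$, then $a_r\le b_r$, so (13) gives $b_i<a_i-s_a$ for some $i<r$. The cubes are therefore disjoint, and $\sum s_a^{r-1}\le R^{r-1}$. Hölder's inequality completes the proof. □

For the randomized method we need nested partitions of $Y$. We use the construction of Christ [8] and include the short verification.

Let $\tau_k=4^{-k}\Delta$. Choose $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{\bar k}=Y$, with $\bar k\ge1$, where $Y_k$ is a maximal subset of $Y$ whose elements are at mutual $\|\cdot\|_\infty$-distance at least $\tau_k$. The parent of an element of $Y_{k+1}$ is a nearest element of $Y_k$, which is at distance less than $\tau_k$.

The *cell* of level $k$ and center $y\in Y_k$ is the set of elements of $Y$ whose ancestor in $Y_k$ is $y$. Its *children* are the cells of level $k+1$ that it contains. Cells of different levels are regarded as different. For a cell $Q$ of level $k$ and center $y$,

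$$\|b-y\|_\infty<\tfrac43\tau_k\ \text{ if } b\in Q,\qquad \|b-y\|_\infty\ge\tfrac16\tau_k\ \text{ if } b\in Y\setminus Q. \tag{14}$$

The first inequality follows by summing a geometric series. The second is clear if $k=\bar k$. If $k<\bar k$, let $y'$ be the ancestor of $b$ in $Y_{k+1}$ and let $y''\ne y$ be the parent of $y'$. Then $\tau_k\le\|y-y''\|_\infty\le2\|y-y'\|_\infty$, so $\|b-y\|_\infty\ge\frac12\tau_k-\frac43\tau_{k+1}=\frac16\tau_k$.

**Algorithm 2.3** (Randomized multistart)

Evaluate at the initial points and visit the cells of level $0$ in a fixed order. A visit to a cell $Q$ of level $k$ returns a number, as follows.

**Step 1.** If $k=\bar k$, so that $Q=\{a\}$, execute Algorithm 2.1 from $z^a$ and return $s_a$.

**Step 2.** Visit the children of $Q$ in a uniformly random order, chosen independently for each cell. As soon as one of them returns $s\ge3\tau_k$, return $s$ without visiting the others.

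**Step 3.** If no child does so, return $0$.

Random ordering of children is the device used by Snir [16] to evaluate Boolean trees. The weights in the next proof come from the usual proof of Frostman's lemma [10].

**Theorem 2.3** *Assume (5) and (7). Algorithm 2.3 always covers $Y$ with at most (11) evaluations, and $\mathbb E\,W\le144\,\kappa P$.*

*Proof* A positive returned value is the depth of an executed element of the cell. By (14), a cell of level $k$ has diameter less than $3\tau_k$. So, when Step 2 interrupts a visit, the whole cell is covered. This proves the first claim.

We now put weights $w\ge0$ on $Y$. Start with $w=0$ and treat the levels $k=\bar k,\dots,1$ in this order. Whenever a cell $Q$ of level $k$ has total weight $w(Q)<\tau_k$, add the deficit at its center. In the end, $w(Q)\ge\tau_k$ for every cell of level $k\ge1$.

Consider the cells that received a deficit while none of their ancestors did. They partition $Y$, and each has final weight exactly $\tau_k$, where $k$ is its level. Let $S$ be the set of their centers. By (14), the center $y$ of such a cell satisfies $d(y,S)\ge\tau_k/(6\kappa)$. Hence

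$$w(Y)\le6\kappa P. \tag{15}$$

Draw all the random orders in advance. They induce a total order $\preceq$ on $Y$ in which cells are intervals. The depths $s_a$ are defined for all $a\in Y$ and do not depend on these orders.

Let $Q(a)$ be the cell that contains $a$ and has the least level $k$ such that $3\tau_k\le s_a$ or $k=\bar k$. Since $s_a\le\Delta$, we have $k\ge1$. Consequently,

$$s_a<3\tau_{k-1}=12\tau_k\le12\,w(Q(a)). \tag{16}$$

Let $I(a)=\{b\in Q(a):a\preceq b\}$, an interval that begins at $a$. If $a$ is executed, the visit to $Q(a)$ ends immediately afterwards, so no other element of $I(a)$ is executed. Therefore, the intervals $I(a)$ of the executed elements are disjoint.

Let $E_a$ be the event that $a$ is executed. We claim that

$$\Pr(E_a\text{ and }a\preceq b)\ge\tfrac12\Pr(E_a)\quad\text{for all } b\in Q(a). \tag{17}$$

The value that a cell would return depends only on the orders drawn for it and for its descendants. Moreover, $E_a$ occurs if and only if, in every cell that contains $a$ and has level $j<\bar k$, no child preceding the one that contains $a$ has value at least $3\tau_j$.

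For $b\ne a$, take the cell of greatest level that contains both $a$ and $b$, and exchange the positions of the two children that contain them. This is a probability-preserving involution. It does not change the value of any cell that does not contain $a$. If $b\prec a$, it shrinks the set of children that precede the child containing $a$. Thus it maps the event "$E_a$ and $b\prec a$" into the event "$E_a$ and $a\prec b$". This proves (17).

By disjointness, (17), and (16),

$$w(Y)\ge\sum_{a\in Y}\mathbb E\big[1_{E_a}w(I(a))\big]\ge\frac12\sum_{a\in Y}\Pr(E_a)\,w(Q(a))\ge\frac1{24}\mathbb E\,W.$$

The result follows from (15). □

We now turn to lower bounds. Given $Y$, consider all unconstrained problems, in all dimensions, that satisfy (6) and (7) and have initial points with values $Y$. An algorithm is told $n$, the initial points, $Y$, and all the constants. It chooses evaluation points freely and receives $F$ and its derivatives up to order $p$. It succeeds when every $a\in Y$ is covered by an evaluated point.

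Let $C_{det}(Y)$ be the least number of evaluations with which some deterministic algorithm succeeds on all these problems. Define $C_{ran}(Y)$ in the same way for randomized algorithms that succeed with probability at least $1/2$ on each problem.

**Theorem 2.4** *Assume that $p+\beta\ge2$. There exists $c>0$, depending only on $p$, such that, for every $Y$,*

$$C_{ran}(Y)\ge\max\{N,\,cuP\},\qquad C_{det}(Y)\ge\max\{N,\,cuT/\kappa\}.$$

*Proof* We use the function of [3],

$$g_K(v)=-\Psi(1)\Phi(v_1)+\sum_{k=2}^K\big[\Psi(-v_{k-1})\Phi(-v_k)-\Psi(v_{k-1})\Phi(v_k)\big],\quad v\in\mathbb R^K.$$

Here $\Phi(t)=\sqrt e\int_{-\infty}^t e^{-s^2/2}\,ds$, $\Psi(t)=0$ for $t\le1/2$, and $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$. By the formula and Lemmas 1–3 of [3]:

- $g_K\in C^\infty$, $|g_K|\le12K$, and $\|\nabla g_K\|\le23\sqrt K$;
- $g_K(0)$ is negative and independent of $K$;
- $\|\nabla g_K(v)\|>1$ whenever $|v_K|<1$;
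- the derivatives of orders $2,\dots,p+1$ have norm at most $\Gamma$, where $\Gamma\ge1$ depends only on $p$.

Define

$$\omega=(10\Gamma\varepsilon/L)^{1/\nu},\qquad \zeta=48\varepsilon\omega,\qquad \phi_K(v)=4\varepsilon\omega\,[g_K(v/\omega)-g_K(0)],\qquad \phi_0=0.$$

Then $-\zeta K\le\phi_K\le2\zeta K$. Since $\nu\ge1$, we have $1/\zeta\ge cu$ with $c=1/(480\Gamma)$.

*The family of problems.* Let $\bar K=\lceil\Delta/\zeta\rceil$ and $n=\bar Kn_0$. Index the coordinates by pairs $(k,j)$ with $k\le\bar K$ and $j\le n_0$. A member of the family is specified by integers $K_a\ge0$ with $\zeta K_a\le\Delta$, and by indices $j(a,k)\in\{1,\dots,n_0\}$, for $a\in Y$ and $k\le K_a$. Let $v^a(x)\in\mathbb R^{K_a}$ have components $(x-z^a)_{k,j(a,k)}$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put $\chi(x)=\chi_0(\|x\|^2/\Lambda^2)$. Fix initial points such that the open balls $B_a$ of center $z^a$ and radius $\Lambda$ are disjoint. With $A=2\Delta+\max_{a\in Y}\|a\|_\infty$, define

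$$f_i(x)=3A+\sum_{a\in Y}\chi(x-z^a)\big[a_i-3A+\phi_{K_a}(v^a(x))\big]. \tag{18}$$

The brackets in (18) lie in $[-4A,0]$, and their derivatives up to order $p+1$ are bounded independently of $n_0$, of the $K_a$, and of the indices. The derivatives of $\chi$ of order $k$ are $O(\Lambda^{-k})$, independently of $n$. So we can fix $\Lambda$, independently of $n_0$ and of the member of the family, such that

$$4A\|\nabla\chi\|\le\varepsilon,\qquad \|\nabla^kf_i\|\le5\varepsilon\Gamma\omega^{1-k}\quad(2\le k\le p+1). \tag{19}$$

If $\beta=1$, (19) gives (6) at once. If $\beta<1$, then $p\ge2$ and, for $t=\|x-x'\|>0$,

$$\|\nabla^pf_i(x)-\nabla^pf_i(x')\|\le5\varepsilon\Gamma\omega^{1-p}\min\{2,t/\omega\}\le10\varepsilon\Gamma\omega^{-\nu}t^\beta=Lt^\beta.$$

Moreover, $F(z^a)=a$, $F\ge a-\zeta K_a\mathbf 1$ on $B_a$, and $F=3A\mathbf 1$ outside the balls. Since the elements of $Y$ are incomparable, (7) holds. We also obtain:

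(I) Points outside the balls cover nothing. A point of $B_a$ can cover $b\ne a$ only if $d(a,b)\le\zeta K_a$.

Call the $t$-th point $x$ evaluated in $B_a$ *blind* if $|v^a_k(x)|<\omega/2$ for $t\le k\le K_a$.

(II) If $t\le K_a$ and this point is blind, then the answer is the same as if $K_a$ were equal to $t$, and the point covers nothing.

The first assertion holds because the terms of $g_{K_a}$ with $k>t$ vanish near $v^a(x)/\omega$. For the second, suppose that $F(x)\le b\in Y$. Then $3A-4A\chi(x-z^a)\le A$, so $\chi(x-z^a)\ge1/2$. Also $\|\nabla\phi_{K_a}(v^a(x))\|>4\varepsilon$. By (18) and (19), every convex combination of the $\nabla f_i(x)$ has norm greater than $2\varepsilon-\varepsilon=\varepsilon$. This proves (II).

For $x\in B_a$, at most $J=4\Lambda^2/\omega^2$ coordinates of $x-z^a$ have modulus at least $\omega/2$. We fix an integer $n_0>2N\bar K^2J$.

*Randomized algorithms.* If all the $K_a$ are zero, (I) shows that an evaluation is needed in each ball. This gives the bound $N$, for both kinds of algorithms.

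Now let $S$ attain the maximum that defines $P$. For $a\in S$, let $K_a$ be the largest integer with $\zeta K_a<d(a,S)$. Put $K_a=0$ for $a\notin S$. By (I), an element $a\in S$ can be covered only from $B_a$. Choose the indices independently and uniformly.

Run the algorithm against an auxiliary oracle that answers the $t$-th evaluation in $B_a$ with $K_a$ replaced by $\min\{t,K_a\}$. In this run, the $t$-th point of $B_a$ is independent of $j(a,k)$ for $k\ge t$. Hence, the probability that some point is not blind is at most $N\bar K^2J/n_0<1/2$.

If all the points are blind, then by (II) the auxiliary run coincides with the true run. In that case, success requires at least $K_a+1\ge d(a,S)/\zeta$ evaluations in $B_a$ for each $a\in S$. So an algorithm limited to fewer than $P/\zeta$ evaluations fails with probability greater than $1/2$ on average over the indices, and hence for some choice of them.

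*Deterministic algorithms.* We use a resisting oracle [11, 3] that chooses the lengths $K_a$ as well as the indices. It keeps a set $O$ of *open* elements, initially $O=Y$. At the $t$-th evaluation in $B_a$, with $a\in O$, it acts as follows.

- If $\zeta t<d(a,O)$, it chooses $j(a,t)$ so that the coordinate $(t,j(a,t))$ of $x-z^a$ has modulus less than $\omega/2$ at all the $t$ points evaluated so far in $B_a$. This is possible because $tJ<n_0$. It answers as if $K_a=t$.
- Otherwise, it sets $K_a=t-1$ and removes $a$ from $O$. This and all later evaluations in $B_a$ are answered with that length.

The number $d(a,O)$ cannot decrease when $O$ shrinks. Thus, at the moment when $a$ is removed,

$$\zeta K_a<d(a,O)\le\zeta(K_a+1). \tag{20}$$

When the algorithm stops, let $K_a$ be the number of evaluations in $B_a$ for each $a$ that is still open. All the evaluated points are blind, so by (II) all the answers agree with the resulting problem (18).

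If some $b$ is still open, it is not covered. Indeed, the points evaluated in the balls of open elements cover nothing, by (II), and the other points do not cover $b$, by (I) and (20). Therefore, a successful algorithm forces all the elements to be removed, say in the order $a^1,\dots,a^N$. By (20), it employs at least

$$\frac1\zeta\sum_{k=1}^Nd\big(a^k,\{a^{k+1},\dots,a^N\}\big)$$

evaluations. The last term of the sum is $\Delta$. Joining each $a^k$, $k<N$, to a later element that minimizes $d(a^k,\cdot)$ produces a spanning tree of $Y$. Since $\min\{\Delta,d(a,b)\}\ge\min\{\Delta,\|a-b\|_\infty\}/\kappa$, the sum is at least $T/\kappa$. This completes the proof. □

In the following corollaries, the constants in $\lesssim$ and $\asymp$ depend only on $p$.

**Corollary 2.1** *Assume that $p+\beta\ge2$. For every $Y$,*

$$N+uT/\kappa\lesssim C_{det}(Y)\lesssim N+uT,\qquad N+uP\lesssim C_{ran}(Y)\lesssim N+\kappa uP.$$

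*Moreover, $C_{ran}(Y)\le C_{det}(Y)\lesssim N+r\log(2N)\,uP$. If $r=2$, then $C_{ran}(Y)\asymp C_{det}(Y)\asymp N+uP$.*

*Proof* Use Theorems 2.2–2.4 with Taylor models and $\sigma_{min}=\sigma_*$. For Algorithm 2.3, Markov's inequality gives $W\le288\kappa P$ with probability at least $1/2$. □

**Corollary 2.2** *Assume that $p+\beta\ge2$. For unconstrained problems of unrestricted dimension, with $N$ initial points, that satisfy (6) and (12), the optimal worst-case number of evaluations is $\asymp N+uRN^{(r-2)/(r-1)}$, with or without randomization.*

*Proof* Condition (12) implies (7) with $\Delta=R$, so the upper bound is Theorem 2.2(d).

For the lower bound, let $q=\lceil N^{1/(r-1)}\rceil$ and $\Delta=R/q$. Let $Y$ consist of $N$ vectors of the form $\Delta(k_1,\dots,k_{r-1},-\sum_ik_i)$, with $k_i\in\{1,\dots,q\}$. Then $d(a,b)\ge\Delta$ for $a\ne b$, so

$$P=N\Delta\ge\tfrac12RN^{(r-2)/(r-1)}.$$

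The problems (18) have $f_i\ge0$ for $i<r$, so they satisfy (12). The proof of Theorem 2.4 gives the result. □

The last corollary uses the four-corner Cantor set to show that randomization can improve the order of the complexity.

**Corollary 2.3** *Assume that $p+\beta\ge2$, $r=3$, and $N=4^k$ with $k\ge1$. There exists $Y$ such that*

$$C_{ran}(Y)\asymp N+u\Delta,\qquad C_{det}(Y)\asymp N+u\Delta\log N.$$

*Proof* Let $Y$ consist of the vectors $\Delta(y_1,y_2,-y_1-y_2)$, where $y_1$ and $y_2$ range over the numbers $\sum_{j=1}^k\epsilon_j4^{-j}$ with digits $\epsilon_j\in\{0,3\}$. Then $\kappa\le2$. Fixing the first $j$ digits of both numbers splits $Y$ into $4^j$ clusters of equal size. In the maximum norm, their diameters are less than $2\cdot4^{-j}\Delta$ and their mutual distances are at least $2\cdot4^{-j}\Delta$.

A spanning tree therefore has at least $4^j-1$ edges of weight at least $2\cdot4^{-j}\Delta$, for each $j=1,\dots,k$. Hence

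$$T\ge\sum_{j=1}^k(4^j-1)\big(2\cdot4^{-j}-2\cdot4^{-j-1}\big)\Delta\ge\tfrac98k\Delta.$$

Given $a\in Y$ and $0<s\le\Delta$, let $j$ be the least positive integer with $2\cdot4^{-j}\Delta\le s/2$. The open $\|\cdot\|_\infty$-ball of center $a$ and radius $s/2$ contains the cluster of $a$ determined by $\min\{j,k\}$ digits. So it contains a fraction at least $4^{-j}>s/(16\Delta)$ of $Y$. For any $S\subseteq Y$, the balls with centers $a\in S$ and radii $d(a,S)/2$ are disjoint. Thus $\Delta\le P\le16\Delta$, and the result follows from Corollary 2.1. □

## 3 Conclusions

When a descent method is applied from many initial points, the order in which they are used affects the worst-case cost. For bounded trade-offs and $p+\beta\ge2$, following a spanning tree of the initial objective vectors is optimal among deterministic strategies, up to a constant factor. A deterministic algorithm can be made to find the longest run of each cluster last. Random ordering prevents this, and replaces the spanning tree by the packing value.

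The guarantee studied here is dominance of all the initial points. It does not imply that the computed points are well spread, or that they are close to the global Pareto front [12]. The lower bounds use high dimension and initial points that are far apart, so better bounds may hold in fixed dimension or for nearby initial points.

Two questions remain open. The first is to close the logarithmic gap when $r\ge3$ and the trade-offs are unbounded. The second is to extend Theorem 2.4 to $p=1$ and $\beta<1$, where the Hölder constant of $\nabla g_K$ is not bounded independently of $K$.
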